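# THE INTERACTION RANGE NEEDED FOR IMPORTANCE SAMPLING AT PHASE COEXISTENCE

Claude

*Autonomous unpublished manuscript*

The Ising model in a negative field is considered on the torus of side $n$, in any dimension $d\ge2$ and at any temperature below the critical one. The probability that the magnetization exceeds a level inside the coexistence interval is to be estimated from independent samples. The asymptotically efficient sampler of Baldi, Frigessi and Piccioni then has relative variance $\exp(\Theta(n^{d-1}))$. It is proved that no Gibbs random field of range at most a small constant times $(\log n)^{1/(d-1)}$ improves the leading term of this exponent, even if its potential is inhomogeneous and depends on $n$. This order of the range is sharp: for every range of larger order, a translation-invariant potential is constructed whose relative variance is at most $\exp(o(n^{d-1}))$.

*AMS subject classifications.* Primary 60G60, 65C05; secondary 60F10, 82B20.

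*Key words and phrases.* Importance sampling, Ising model, surface order large deviations, interaction range, random-cluster model.

**1. Introduction.** Large deviations theory selects an importance sampling distribution through the leading exponential order of its variance. This was done for Markov chains by Bucklew, Ney and Sadowsky [7] and for Gibbs random fields by Baldi, Frigessi and Piccioni [2]. It is observed in [2] that the selected potential may have a phase transition, and that lower order terms are then needed to judge the choice of its boundary conditions. We determine how much can be gained at the next order in the Ising example of that paper, taken with periodic boundary conditions and in any dimension.

Let $\Lambda_n=(\mathbb Z/n\mathbb Z)^d$, $d\ge2$, and $N=n^d$. On $\{-1,+1\}^{\Lambda_n}$ put $M=\sum_x\sigma_x$ and consider the probabilities

$$\mu(\sigma)\propto\exp\Big(\beta\sum_{x\sim y}\sigma_x\sigma_y\Big),\qquad P_n(\sigma)\propto e^{-hM}\mu(\sigma).$$

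Throughout the paper

$$\beta>\beta_c,\qquad h>0,\qquad |u|<m_\beta, \tag{1.1}$$

where $m_\beta$ is the spontaneous magnetization. We wish to estimate $p_n=P_n\{M\ge uN\}$ by averaging $1_{\{M\ge uN\}}\,dP_n/dQ$ over independent samples from $Q$. Let $v_Q$ be the second moment of this variable and let $\pi=P_n(\cdot\mid M\ge uN)$. The sample size that gives a prescribed relative variance is proportional to $e^{L_n(Q)}-1$, where

$$L_n(Q):=\log\frac{v_Q}{p_n^2}=\log\sum_\sigma\frac{\pi(\sigma)^2}{Q(\sigma)}\ \ge\ D(\pi\|Q). \tag{1.2}$$

Here $D$ is the relative entropy, whose role in importance sampling is studied by Chatterjee and Diaconis [9].

The prescription of [2] is to take $Q=\mu$, and it guarantees $L_n(\mu)=o(n^d)$. Let $m$ be the least possible value of $M$ with $m\ge uN$, and set

$$I_n:=-\log\mu\{M=m\}.$$

This is the free energy of an interface between the two phases. It is of order $n^{d-1}$, and it is the subject of the theory of the Wulff construction [6, 8, 12]. We shall see that $L_n(\mu)=I_n+O(\log n)$.

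Denote by $\mathscr C_n(R)$ the class of all distributions

$$Q(\sigma)\propto\exp\Big(-\sum_{V:\ \operatorname{diam}V\le R}W_V(\sigma_V)\Big),$$

with arbitrary real functions $W_V$. No bound, symmetry or consistency in $n$ is imposed. In particular, one may cut the torus open and give the sampler any boundary condition. Our first result (Theorem 3.3) is that, for an explicit $c_0>0$,

$$\inf_{Q\in\mathscr C_n(R)}L_n(Q)=I_n+O(n^{d-5/4})\qquad\text{if }1\le R^{d-1}\le c_0\log n. \tag{1.3}$$

Thus in this class the sampler of [2] is optimal at surface order, including the constant. Our second result (Theorem 4.3) is that

$$\inf_{Q\in\mathscr C_n(R)}L_n(Q)=o(n^{d-1})\qquad\text{if }R^{d-1}/\log n\to\infty. \tag{1.4}$$

One translation-invariant sampler achieves (1.4) for all $h$ and $u$ in (1.1).

The known failures of exponential tilting, such as those in Glasserman and Wang [15], Bhamidi, Hannig, Lee and Nolen [4] and Guyader and Touchette [17], occur at the leading order and come from a lack of convexity. Here the tilt is efficient at the leading order, and the obstruction is locality. In computational physics the interface cost is removed by multicanonical weights (Berg and Neuhaus [3]), which couple all the spins. We are not aware of an earlier surface order lower bound for a class such as $\mathscr C_n(R)$, or of an earlier local potential proved to remove this cost.

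Section 2 recalls two known estimates for the random-cluster model and derives the surface order bounds that we need. The lower bound (1.3) is proved in Section 3 and the sampler for (1.4) is constructed in Section 4. Section 5 discusses consequences and limitations.

**2. The Ising model and surface order estimates.** Constants $c,C>0$ may depend on $d,\beta,h,u$, and $n$ is always large. Distances and diameters refer to the sup norm. We write $B_k(x)=\{y:|y-x|\le k\}$ and $\Sigma_k(x)=\{y:|y-x|=k\}$, omitting $x$ when $x=0$. The edges of a set are those with both endpoints in it. The edge boundary of $U$ is $\partial U$, and $\partial_BU$ consists of the edges of $B$ that lie in $\partial U$. Put

$$\alpha=1-1/d,\qquad s_U=2\cdot1_U-1,\qquad g(U)=m_\beta(2|U|-N).$$

If the sides of a box $B$ lie between $\ell$ and $2\ell$, the isoperimetric inequality gives

$$\min\{|B\cap U|,|B\setminus U|\}\le C\min\{|\partial_BU|^{d/(d-1)},\ \ell|\partial_BU|\}. \tag{2.1}$$

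We use the random-cluster model with cluster weight 2 and edge parameter $1-e^{-2\beta}$; see Grimmett [16]. Let $\mathbb P$, with expectation $\mathbb E$, be the Edwards–Sokal law of $(\sigma,\omega)$ on the torus. Its spin marginal is $\mu$. Given $\omega$, the clusters have independent fair spins. Given $\sigma$, the edges are independent, each with a law depending on the spins at its endpoints. For a spin distribution $\rho$, put $\hat\rho(\sigma,\omega)=\rho(\sigma)\mathbb P(\omega\mid\sigma)$.

Let $\phi^\xi_k$ be the random-cluster measure on $B_k$ with boundary condition (b.c.) $\xi$, where $0$ means free and $1$ wired. Let $\phi$ be the infinite volume measure, so that $m_\beta=\phi\{0\leftrightarrow\infty\}$. A cube $B_k(x)$ is *good* if the restriction of $\omega$ to it has a cluster that touches all faces and contains every open path of diameter at least $k$ in the cube. This is its *crossing cluster*.

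PROPOSITION 2.1. *For $\beta>\beta_c$ and all $k\ge1$:*

(i) *$\phi^\xi_{2k}\{B_k\text{ is good}\}\ge1-Ce^{-ck}$ for every $\xi$;*

(ii) *$\phi_k^1\{e\text{ is open}\}-\phi_k^0\{e\text{ is open}\}\le Ce^{-ck}$ for every edge $e$ at the origin.*

For $d\ge3$, (i) is due to Pisztora [19] and Bodineau [5]; see (3.1) in Duminil-Copin, Goswami and Raoufi [13]. Part (ii) follows from Corollary 1.4 of [13]. For $d=2$, both parts rest on the exponential decay of dual connectivities; see Couronné and Messikh [10] and Alexander [1]. We record two consequences.

(M) Let $E$ be a set of edges. Consider a random-cluster measure with any b.c. on a domain that contains the edges of $B_k(x)$ for each endpoint $x$ of an edge in $E$. Its marginal on $E$ is within $C|E|e^{-ck}$ of that of $\phi$ in total variation. To see this, couple both measures monotonically with the wired measure on the domain and use (ii).

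(G) If $B_k(x)$ is good for all $x$ in a connected set, then the crossing clusters of these cubes are connected within the union of the cubes. Indeed, the crossing cluster of one cube contains a path of diameter at least $k$ in each neighboring cube. Call an annulus *screening* if exactly one of its clusters joins its inner and outer layers. If $s\ge2k$ and $B_k(x)$ is good for all $x\in\Sigma_s$, it follows that $\{s-k\le|y|\le s+k\}$ is screening.

The first bound in the next lemma is classical (see Schonmann [20]). We need the modulus of continuity that comes with it.

LEMMA 2.2. *One has $I_n\le Cn^{d-1}$ and, for every $j$,*

$$\mu\{M=j\}\le N\exp(-I_n+C|j-m|^\alpha). \tag{2.2}$$

PROOF. Fix $a\in(|u|,m_\beta)$. Let $B$ be a cube of $\ell^d$ sites, $\ell\le n$, and let $M_B$ be the sum of its spins. We claim that if $|i|\le a\ell^d$ and $i\equiv\ell^d \pmod 2$, then

$$\mu\{M_B=i\mid\sigma_{B^c}\}\ge e^{-C\ell^{d-1}}. \tag{2.3}$$

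A change of b.c. costs a factor $e^{C\ell^{d-1}}$, so we may use the plus b.c. Then $M_B$ has mean at least $m_\beta\ell^d$, and $M_B\ge a\ell^d$ with probability at least $m_\beta-a$. Reverse the spins of such a configuration in lexicographic order until $M_B=i$. This changes the energy by $O(\ell^{d-1})$, and the map is at most $(\ell^d+1)$-to-one. Hence (2.3) holds. Taking $\ell=n$ gives $I_n\le Cn^{d-1}$.

For $j\ne m$, let $\ell=\lceil C_1|j-m|^{1/d}\rceil$ with $C_1$ large. If $\ell\ge n$, (2.2) follows from the bound on $I_n$. Otherwise suppose that $M=j$. The average of $M_B$ over the translates of $B$ is $j\ell^d/N$, and a unit shift changes $M_B$ by at most $2\ell^{d-1}$. Some translate therefore satisfies

$$|m-M_{B^c}|\le|m|\ell^d/N+|j-m|+2\ell^{d-1}\le a\ell^d.$$

For a fixed translate, (2.3) shows that the event $|m-M_{B^c}|\le a\ell^d$ has probability at most $e^{C\ell^{d-1}}\mu\{M=m\}$. Summing over the translates gives (2.2). □

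By (2.2), the sum $\sum_{j\ge m}e^{-h(j-m)}\mu\{M=j\}$ lies between $e^{-I_n}$ and $CNe^{-I_n}$. Hence

$$\pi(\sigma)\le e^{I_n-h(M-m)}1_{\{M\ge m\}}\,\mu(\sigma). \tag{2.4}$$

It follows that $\pi\{M=m+i\}\le CNe^{-hi/2}$, so $E_\pi(M-m)\le C\log n$. We conclude that

$$I_n-C\log n\le D(\pi\|\mu)\le L_n(\mu)\le I_n. \tag{2.5}$$

The following lemma is a version of the coarse graining used in the Wulff construction [6, 8]. We give a proof because we need the region occupied by the plus phase to be an exact union of clusters.

LEMMA 2.3. *For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for each $A>0$ and large $n$, the following event $\mathscr S(\varepsilon,A)$ has $\mathbb P$-probability at least $1-e^{-An^{d-1}}$. There is a union of clusters $V$ with $|\partial V|\le C_\varepsilon An^{d-1}$ such that*

$$\Big|\sum_x\sigma_xs_V(x)s_W(x)-g(W)\Big|\le\varepsilon N\quad\text{whenever }|\partial W|\le n^{d-1/2}. \tag{2.6}$$

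*In particular, $|M-g(V)|\le\varepsilon N$.*

PROOF. Let $K$ be large, depending on $\varepsilon$. Call $x$ good if $B_K(x)$ is good. Label a good site by the spin of its crossing cluster, and any other site by $+1$. Call a cluster large if its diameter is at least $2K$, and small otherwise. Let $V_0$ be the union of the large clusters with spin $+1$ and of the small clusters whose first site, in a fixed order, has label $+1$. If all sites of $B_{2K}(x)$ are good, their labels agree by (G), and $s_{V_0}$ equals this label at $x$ and at its neighbors.

Divide the torus by a grid into cells with sides $K$ or $K+1$. A cell is bad if some site within distance $2K$ of it is not good. All endpoints of $\partial V_0$ then lie in bad cells. Among any $j$ cells there are $cj$ at mutual distance greater than $8K$. By Proposition 2.1(i), $j$ given cells are therefore all bad with probability at most $\delta^j$, where $\delta\to0$ as $K\to\infty$.

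Join bad cells at distance one, and let $X_j$ count the cells in components with at least $j$ cells. There are at most $NK^{-d}C^i$ connected sets of $i$ cells. Summing over families of such sets gives

$$\mathbb Ee^{X_j}\le\exp\Big(NK^{-d}\sum_{i\ge j}(Ce\delta)^i\Big)\le\exp(NK^{-d}\delta_1^j),$$

where $\delta_1\le1/e$ and $\delta_1\to0$ as $K\to\infty$. Outside an event of probability $Ne^{-2An^{d-1}}$,

$$X_j\le NK^{-d}\delta_1^j+2An^{d-1}\qquad\text{for all }j.$$

Let $j_0=\lceil d\log n\rceil$. A component with $j<j_0$ cells lies in a cube of side $2Kj$. The edges of $\partial V_0$ in this component meet every unit square of the lattice in an even number of edges, so they form the boundary of a subset of that cube. Let $V$ be the symmetric difference of $V_0$ with all these subsets. Then $\partial V\subset\partial V_0$, so $V$ is a union of clusters, and

$$|\partial V|\le d(2K)^dX_{j_0}\le C_\varepsilon An^{d-1},\qquad |V\triangle V_0|\le\sum_{j<j_0}(2Kj)^dX_j\le C\delta_1N+o(N).$$

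There are $e^{o(N)}$ sets $W$ in (2.6). It thus suffices to show that, for fixed $W$, (2.6) with $V_0$ and $\varepsilon/2$ fails with probability exponentially small in $N$.

Given $\omega$ and the spins of the large clusters, the values of $\sigma s_{V_0}$ on the small clusters are independent fair signs. By Hoeffding's inequality, their contribution exceeds $\varepsilon N/8$ in absolute value with exponentially small probability. The large clusters contribute $\sum_xY_xs_W(x)$, where $Y_x$ indicates that the cluster of $x$ is large. This is a local function, and its $\phi$-mean is within $\varepsilon/8$ of $m_\beta$ for $K$ large. By (M), for some fixed $K'$ its conditional mean given the edges outside $B_{K'}(x)$ is within $\varepsilon/4$ of $m_\beta$. Split the torus into a bounded number of classes of sites at mutual distance greater than $2K'$. Azuma's inequality in each class completes the proof. □

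Taking $A$ small and using (2.1), we recover the known bound

$$\mu\{|M|\le aN\}\le e^{-c_an^{d-1}},\qquad 0<a<m_\beta, \tag{2.7}$$

with $c_a>0$. In particular, $I_n\ge cn^{d-1}$.

**3. Short range samplers.** We shall construct a distribution that has exactly the marginals of $\pi$ on all sets of diameter at most $R$, but whose entropy relative to $\mu$ is below surface order. The lower bound then follows from the duality between exponential families and marginal constraints (Csiszár [11]).

We first match the mean magnetization. Let $\kappa\propto e^{tM}\mu$, with $t$ chosen so that $E_\kappa M=E_\pi M$. Fix $a\in(|u|,m_\beta)$. By convexity, symmetry and (2.7),

$$tE_\pi M\ge\log E_\mu e^{tM}\ge|t|aN-\log3.$$

Since $E_\pi M=uN+O(\log n)$, we get $|t|\le C/N$ and

$$C^{-1}\mu\le\kappa\le C\mu. \tag{3.1}$$

In this section $k=\lfloor\log^2n\rfloor$ and $\varepsilon_n=k^dn^{-2/3}$. For a box $B$, let $\bar B$ be the set of sites within distance one of $B$. Let $\gamma^\eta_B$ be the zero field Ising distribution in $B$ with b.c. $\eta$ on $\bar B\setminus B$.

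LEMMA 3.1. *Let $\rho$ be $\pi$ or $\kappa$, and let $B$ be a box with sides at most $10k$. Uniformly in the configurations $\zeta$ on $B$ and $\eta$ on $\bar B\setminus B$,*

$$\rho(\zeta,\eta)=(1+O(\varepsilon_n))\,\gamma_B^\eta(\zeta)\rho(\eta)+O(e^{-\sqrt n}).$$

PROOF. For $\kappa$ this follows from $|t|\le C/N$. For $\pi$, fix a set $S$ of at least $cN$ sites outside $\bar B$, at mutual distance at least 3. Call a site of $S$ *neutral* if the spins of its neighbors sum to zero. Let $J^\pm$ be the number of neutral sites with spin $\pm1$, and put $J=J^++J^-$ and $Y=J^+-J^-$.

Under $\mu$, a site of $S$ is neutral with probability at least $c$, given all spins except those of its neighbors. Thus $J\ge cN$ outside an event of probability $e^{-cN}$. By (2.4) the same is true under $\pi$.

Under $\mu$ the neutral spins are independent and fair, given all the others. Conditionally, $Y=y$ has probability at most $e^{-y^2/2N}$, while $Y\in\{0,1\}$ has probability at least $1/(N+1)$. Hence

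$$\mu\{M=j,Y=y\}\le(N+1)e^{-y^2/2N}\mu\{M\in\{j-y,j-y+1\}\}.$$

Using (2.2) and (2.4) and summing over $j\ge m$, we get

$$\pi\{Y=y\}\le CN^2\exp(-y^2/2N+C|y|^\alpha).$$

If $|y|\ge C_1Nn^{-2/3}$, then $|y|^{1+1/d}\ge C_1N$. For $C_1$ large the last exponent is then at most $-y^2/4N$. Therefore $J^\pm/J=\frac12+O(n^{-2/3})$ outside an event of $\pi$-probability $e^{-cn^{2/3}}$.

Let $\xi$ be a configuration on $\bar B$ with $\xi_x=+1$ at some $x\in B$, and let $\xi'$ be obtained by reversing this spin. Reversing it together with a neutral minus spin preserves $M$ and the set of neutral sites, and multiplies the $\pi$-probability by $\mu(\xi')/\mu(\xi)$. Counting these moves in both directions gives, with $0/0=0$,

$$E_\pi\big(J^+/J;\ \xi'\big)=\frac{\mu(\xi')}{\mu(\xi)}\,E_\pi\big(J^-/J;\ \xi\big).$$

Consequently

$$\pi(\xi')=(1+O(n^{-2/3}))\frac{\mu(\xi')}{\mu(\xi)}\pi(\xi)+O(e^{-cn^{2/3}}),$$

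and likewise with $\xi$ and $\xi'$ interchanged. At most $|B|\le Ck^d$ reversals lead from $(\zeta',\eta)$ to $(\zeta,\eta)$, and they magnify the additive error by at most $C^{|B|}$. Multiply the resulting relation by $\gamma_B^\eta(\zeta')$ and sum over $\zeta'$. □

Set $c_0=(100\,d\,2^d\beta)^{-1}$, and denote marginals by subscripts. The next proof passes from the mixing of edges to that of spins, as Gheissari and Sinclair [14] do for the measure conditioned on the sign of $M$.

LEMMA 3.2. *Let $1\le R^{d-1}\le c_0\log n$ and let $B$ be a box of diameter at most $R$. For all $\zeta$ and $\eta$,*

$$|\pi_B(\zeta)-\kappa_B(\zeta)|\le\theta_n\,\kappa(\zeta\mid\eta),\qquad\theta_n=C\varepsilon_nn^{1/25}.$$

PROOF. We may suppose that $\bar B\subset B_k$. We first show that the marginals of $\pi$ and $\kappa$ on $B_k$ are within $O(\varepsilon_n)$ in total variation. Let $\rho$ be either measure. It is translation invariant, and $\hat\rho\le e^{Cn^{d-1}}\mathbb P$.

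Let $G$ be the event that $B_k(x)$ is good for all $x\in B_{4k}$. Choose at least $cN/k^d$ translates of $G$ for which the corresponding translates of $B_{6k}$ are disjoint, and let $X$ count those that fail. Proposition 2.1(i) gives $\mathbb Ee^X\le2$, so

$$E_{\hat\rho}X\le\log E_{\hat\rho}e^X\le Cn^{d-1}.$$

By translation invariance, $\hat\rho(G^c)\le Ck^d/n$.

Let $\rho'$ be obtained from $\rho$ by resampling $B_{5k-1}$ with the zero field conditional distribution. By Lemma 3.1, $\hat\rho$ and $\hat\rho'$ are within $O(\varepsilon_n)$ on the spins and edges of $B_{5k}$. In particular, $\hat\rho'(G^c)=O(\varepsilon_n)$.

Under $\hat\rho'$, condition on the spins outside $B_{5k-1}$ and on the edges with no endpoint in $B_{3k-1}$. The conditional law is the same as under $\mathbb P$. Suppose that $\{3k\le|y|\le5k\}$ is screening, as it is on $G$. Then exactly one cluster of the revealed edges joins $\Sigma_{3k}$ to sites with revealed spins. Call its spin $\chi$. The remaining edges have a random-cluster law, and the clusters containing no revealed spin receive independent fair spins.

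Define $\tilde\sigma$ on $B_k$ to be $\chi$ at the sites joined to $\Sigma_{2k}$, and $\sigma$ elsewhere. By (G), $\tilde\sigma=\sigma$ on $G$. By (M), the conditional law of $\tilde\sigma$ is within $Ck^de^{-ck}$ of $\nu^\chi$. Here $\nu^\pm$ is obtained from $\phi$ by giving spin $\pm1$ to the clusters that reach $\Sigma_{2k}$ and fair spins to the others.

Thus $\rho_{B_k}$ is within $O(\varepsilon_n)$ of a mixture $\lambda_\rho\nu^++(1-\lambda_\rho)\nu^-$. The mean of $\sigma_0$ under this mixture is $(2\lambda_\rho-1)\phi\{0\leftrightarrow\Sigma_{2k}\}$, and the last factor is at least $m_\beta$. Since $E_\pi\sigma_0=E_\kappa\sigma_0$, we get $\lambda_\pi-\lambda_\kappa=O(\varepsilon_n)$. This proves the total variation bound.

Now apply Lemma 3.1 to $B$ and sum over the b.c. The additive error can be absorbed, because $\gamma_B^\eta(\zeta)\ge e^{-C|B|}$. We obtain

$$|\pi_B(\zeta)-\kappa_B(\zeta)|\le C\varepsilon_n\max_{\eta'}\gamma_B^{\eta'}(\zeta)\le C\varepsilon_ne^{4\beta|\partial B|}\kappa(\zeta\mid\eta).$$

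Finally, $|\partial B|\le d2^dR^{d-1}$, so $e^{4\beta|\partial B|}\le n^{1/25}$. □

THEOREM 3.3. *Assume* (1.1). *For all large $n$, all integers $R\ge1$ with $R^{d-1}\le c_0\log n$, and all $Q\in\mathscr C_n(R)$,*

$$L_n(Q)\ge D(\pi\|Q)\ge I_n-n^{d-5/4}.$$

*On the other hand, $\mu\in\mathscr C_n(1)$ satisfies $L_n(\mu)\le I_n$.*

PROOF. The last assertion is in (2.5). Consider the $2^dN$ boxes

$$B=x+\prod_{i=1}^d\{0,\dots,R-a_i\},\qquad x\in\Lambda_n,\quad(a_1,\dots,a_d)\in\{0,1\}^d.$$

Give each box the sign $(-1)^{\sum a_i}$, as in Kikuchi's cluster variation method [18], and put $\Delta_B=(-1)^{\sum a_i}(\pi_B-\kappa_B)$.

Call $F$ *local* if it is a sum of functions, each depending on a set of diameter at most $R$. For every local $F$ and every configuration $\eta$ on the torus,

$$E_\pi F-E_\kappa F=\sum_B\sum_\zeta\Delta_B(\zeta)F(\zeta,\eta_{B^c}). \tag{3.2}$$

Both sides vanish for constants. By linearity it is enough to check $F=\prod_{x\in V}(\sigma_x-\eta_x)$, where $V\ne\varnothing$ has coordinate widths $r_i\le R$. A box not containing $V$ contributes zero. A box containing $V$ contributes its sign times the left side. The signs of these boxes sum to $\prod_i[(R-r_i+1)-(R-r_i)]=1$, which proves (3.2).

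Split the boxes into $q\le CR^d$ families, so that boxes in one family are at distance greater than $R$ from each other. Define $\nu_i$ as follows. Draw $\eta$ from $\kappa$, and refill the boxes $B$ of the $i$th family independently, with laws

$$\kappa(\cdot\mid\eta_{\bar B\setminus B})+q\Delta_B.$$

These are probabilities by Lemma 3.2, since $q\theta_n\to0$.

Given the spins outside the boxes of a family, these boxes are independent under $\kappa$, and a local $F$ is additive over them. Therefore $E_{\nu_i}F-E_\kappa F$ is $q$ times the $\kappa$-mean of the terms of (3.2) belonging to the $i$th family. Hence $\nu=q^{-1}\sum_i\nu_i$ satisfies

$$E_\nu F=E_\pi F\qquad\text{for every local }F. \tag{3.3}$$

Relative entropy is bounded by the chi-square divergence, so each refilled box contributes at most $(q\theta_n)^2$ to $D(\nu_i\|\kappa)$. By convexity, and since $\frac43-\frac2{25}>\frac54$,

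$$D(\nu\|\kappa)\le2^dNq\theta_n^2=o(n^{d-5/4}). \tag{3.4}$$

If $Q\in\mathscr C_n(R)$, then $\log(Q/\kappa)$ is local. By (3.3),

$$D(\pi\|Q)-D(\pi\|\kappa)=D(\nu\|Q)-D(\nu\|\kappa)\ge-D(\nu\|\kappa).$$

By (2.5) and (3.1), $D(\pi\|\kappa)\ge I_n-C\log n$. The theorem now follows from (3.4) and (1.2). □

**4. A sampler without surface cost.** The sampler will reward each piece of interface in a cube of radius $r$ by roughly the reciprocal of its probability. A penalty of order $\log n$ per piece keeps the partition function bounded. This penalty is negligible when $r^{d-1}\gg\log n$.

Two lemmas are needed. The first is a ratio mixing estimate of the kind studied by Alexander [1], here across a thin shell. Put $w=\lfloor\sqrt r\rfloor$.

LEMMA 4.1. *For large $r$, every event $\mathscr E$ depending on the edges of $B_r$, and all b.c.'s $\xi,\xi'$,*

$$\phi_{r+4w}^\xi(\mathscr E)\le2\phi_{r+4w}^{\xi'}(\mathscr E).$$

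PROOF. For a configuration $\zeta$ of the edges of $B_r$, let $Z(\zeta,\xi)$ be the total weight of its extensions to $B_{r+4w}$. Let $P_{\zeta,\xi}$ be the conditional law of the edges of the annulus $\{r+w\le|y|\le r+3w\}$. By (M), this law is within $o(1)$ of the marginal of $\phi$, uniformly in $\zeta$ and $\xi$. Under $\phi$ the annulus is screening with probability $1-o(1)$. Given $\zeta,\zeta',\xi,\xi'$, we can therefore find a screening configuration $\vartheta$ whose four conditional probabilities all lie between $0.9\,\phi(\vartheta)$ and $1.1\,\phi(\vartheta)$.

When the annulus is in the state $\vartheta$, the number of clusters is a function of the edges inside it plus a function of the edges outside it and of the b.c. Hence $Z(\zeta,\xi)P_{\zeta,\xi}(\vartheta)$ is a function of $\zeta$ times a function of $\xi$. It follows that

$$\frac{Z(\zeta,\xi)Z(\zeta',\xi')}{Z(\zeta,\xi')Z(\zeta',\xi)}=\frac{P_{\zeta,\xi'}(\vartheta)P_{\zeta',\xi}(\vartheta)}{P_{\zeta,\xi}(\vartheta)P_{\zeta',\xi'}(\vartheta)}\le2.$$

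Clear the denominator on the left, and sum over all $\zeta'$ and over $\zeta\in\mathscr E$. □

LEMMA 4.2. *Let $\mathscr U_\varepsilon$ be the event that some union of clusters $U$ satisfies $|\partial U|\le n^{d-1/2}$ and $|g(U)-m|\le\varepsilon N$. There is $C$ such that, for each $\varepsilon>0$ and large $n$,*

$$\mathbb P(\mathscr U_\varepsilon)\le\exp(-I_n+C\varepsilon^\alpha n^{d-1}).$$

PROOF. Fix $A$ with $An^{d-1}\ge2I_n$. Divide the torus into boxes with sides between $n^{2/3}$ and $2n^{2/3}$. There are at most $2^{n^{d/3}}=e^{o(n^{d-1})}$ unions $T$ of these boxes. By (2.1), the set $V$ of Lemma 2.3 satisfies $|V\triangle T|\le\varepsilon N$ for one of them.

As functions of $\omega$ alone, choose a set $U$ as in the statement and, for each $T$, a union of clusters $V_T$ with $|V_T\triangle T|\le\varepsilon N$. Take the empty set when no choice exists. For fixed $T$, the map

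$$(\sigma,\omega)\mapsto(\sigma s_Us_{V_T},\omega)$$

preserves $\mathbb P$. On $\mathscr U_\varepsilon\cap\mathscr S(\varepsilon,A)$ there is a $T$ with $|V\triangle V_T|\le2\varepsilon N$. By (2.6) with $W=U$, the magnetization of the image is then within $6\varepsilon N$ of $m$. Thus

$$\mathbb P(\mathscr U_\varepsilon)\le e^{-2I_n}+e^{o(n^{d-1})}\mu\{|M-m|\le6\varepsilon N\},$$

and (2.2) applies. □

We can now define the sampler. Suppose that $R_n^{d-1}/\log n\to\infty$, and let $r=\lfloor\min\{R_n/2,\log^2n\}\rfloor$. Then $r^{d-1}/\log n\to\infty$. The *type* of a set $U\subset B_r$ is

$$\tau=\big(U\cap\Sigma_r,\ |U|,\ |\partial_{B_r}U|\big).$$

Put $j(\tau)=|\partial_{\Sigma_r}U|$. Let $\mathscr E_\tau$ be the decreasing event that all edges of $\partial_{B_r}U$ are closed for some $U$ of type $\tau$.

Let $b$ be twice the number of edges of $B_r$. Since $\Sigma_r$ is connected, $\partial_{\Sigma_r}U$ determines $U\cap\Sigma_r$ up to complementation. There are thus at most $2b^2(b/2)^j$ types with $j(\tau)=j$, and

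$$\sum_\tau b^{-j(\tau)}\le4b^2\le N. \tag{4.1}$$

With $\psi=\phi^0_{r+4w}$, define

$$\Phi(\omega)=\log\Big(1+N^{-2}\sum_\tau b^{-j(\tau)}\frac{1_{\mathscr E_\tau}(\omega)}{\psi(\mathscr E_\tau)}\Big), \tag{4.2}$$

and let $\Phi_x$ be its translate to $B_r(x)$. Let $\ell=2(r+4w)+1$ and $X=\{0,\ell,\dots,(\lfloor n/\ell\rfloor-1)\ell\}^d$. The sampler is

$$Q_n(\sigma)=Z_n^{-1}\,\mu(\sigma)\,e^{\mathbb E(H\mid\sigma)},\qquad H=\frac{|X|}N\sum_{x\in\Lambda_n}\Phi_x. \tag{4.3}$$

The function $\mathbb E(\Phi_x\mid\sigma)$ depends only on the spins in $B_r(x)$. Hence $Q_n$ belongs to $\mathscr C_n(R_n)$. Its potential is translation invariant and does not involve $h$ or $u$.

THEOREM 4.3. *Let $R_n^{d-1}/\log n\to\infty$. For all $\beta,h,u$ satisfying* (1.1), *the distributions $Q_n\in\mathscr C_n(R_n)$ defined by* (4.3) *satisfy $L_n(Q_n)=o(n^{d-1})$.*

PROOF. The function $H$ is the average over $z\in\Lambda_n$ of $H_z=\sum_{x\in X+z}\Phi_x$. For fixed $z$, the cubes $B_{r+4w}(x)$, $x\in X+z$, are disjoint. By Lemma 4.1 and (4.1), the conditional mean of $e^{\Phi_x}$ given the edges outside $B_{r+4w}(x)$ is at most $1+2/N$. Thus $\mathbb Ee^{H_z}\le e^2$, and Jensen's inequality gives $Z_n\le\mathbb Ee^H\le e^2$. By (2.4) and Jensen's inequality again,

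$$e^{L_n(Q_n)}=Z_nE_\pi\Big(\frac\pi\mu\, e^{-\mathbb E(H\mid\sigma)}\Big)\le e^{2+I_n}E_{\hat\pi}e^{-H}. \tag{4.4}$$

Fix $\varepsilon>0$, and fix $A$ with $An^{d-1}\ge2I_n$. By (2.4), each of the events $\mathscr S(\varepsilon,A)^c$ and $\{M-m>\varepsilon N\}$ has $\hat\pi$-probability at most $e^{-I_n}$. Since $H\ge0$, they contribute $O(1)$ to (4.4). Outside these events, $\hat\pi$-almost surely, there is a union of clusters $V$ with

$$|\partial V|\le C_\varepsilon An^{d-1},\qquad|g(V)-m|\le2\varepsilon N. \tag{4.5}$$

Since $\varepsilon$ is arbitrary, it remains to prove that for any fixed set $V$ satisfying (4.5),

$$H(\omega)\ge I_n-C\varepsilon^\alpha n^{d-1}-o(n^{d-1})\quad\text{whenever }\partial V\text{ is closed in }\omega, \tag{4.6}$$

with an error uniform in $V$. We do this by showing that arbitrary pieces having the types of the pieces of $V$ can be glued together, so as to produce the rare event of Lemma 4.2.

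Fix $z$, and put $\delta=(r^{1-d}\log n)^{1/(4d)}$, which tends to zero. For $x\in X+z$ let $f_x=|\partial_{B_r(x)}V|$. Call $x$, and the cube $B_r(x)$, *heavy* if

$$f_x\ge\delta^{2d}r^{d-1}=(r^{d-1}\log n)^{1/2},$$

and *light* otherwise. By (4.5), the number of heavy cubes is $o(n^{d-1}/\log n)$. For a heavy cube, let $\tau_x$ be the type of $V\cap B_r(x)$, translated to the origin.

We first remove most of the boundary in the light cubes. In such a cube, call the smaller of $B_r(x)\cap V$ and $B_r(x)\setminus V$ the minority. By (2.1) it has at most $C\delta^2rf_x$ sites. Hence some layer $\Sigma_s(x)$ with $r-\delta r<s\le r$ contains at most $C\delta f_x$ minority sites. Transfer all minority sites of $B_{s-1}(x)$ to the majority. Doing this in every light cube turns $V$ into a set $V'$ with

$$|V\triangle V'|\le Cr|\partial V|=o(N),\qquad|\partial V'|\le C|\partial V|.$$

Let $\Gamma_z$ consist of the edges of $\partial V'$ that are not edges of a heavy cube. Such an edge either meets a minority site of a chosen layer, or belongs to $\partial V$ and has an endpoint at distance greater than $r-\delta r$ from $X+z$. There are at most $C\delta|\partial V|$ edges of the first kind. A given edge of $\partial V$ is of the second kind for a fraction $O(\delta+w/r+r/n)$ of the shifts $z$. Similarly, it lies in one of the layers $\Sigma_r(x)$ for a fraction $O(1/r)$ of the shifts. Since $\log b=O(\log r)$,

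$$\frac1N\sum_z\Big(|\Gamma_z|+\log b\sum_{x\text{ heavy}}j(\tau_x)\Big)=o(n^{d-1}). \tag{4.7}$$

Consider the event that $\Gamma_z$ is closed and that the translate of $\mathscr E_{\tau_x}$ occurs in every heavy cube. By Lemma 4.1 and the FKG inequality, its probability is at least

$$e^{-2\beta|\Gamma_z|}\prod_{x\text{ heavy}}\tfrac12\psi(\mathscr E_{\tau_x}).$$

On this event, replace $V'$ inside each heavy cube by a set that realizes $\mathscr E_{\tau_x}$, and call the result $U$. By the definition of a type, $U$ agrees with $V'$ on the outer layers of these cubes, $|U|=|V'|$, and $|\partial U|=|\partial V'|$. All edges of $\partial U$ are closed. Hence $\mathscr U_{3\varepsilon}$ occurs, and Lemma 4.2 yields

$$\sum_{x\text{ heavy}}\log\frac1{\psi(\mathscr E_{\tau_x})}\ge I_n-C\varepsilon^\alpha n^{d-1}-2\beta|\Gamma_z|-o(n^{d-1}). \tag{4.8}$$

Finally, if $\partial V$ is closed in $\omega$, then $V$ itself realizes each $\mathscr E_{\tau_x}$. By (4.2),

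$$H_z(\omega)\ge\sum_{x\text{ heavy}}\Big(\log\frac1{\psi(\mathscr E_{\tau_x})}-j(\tau_x)\log b-2\log N\Big).$$

The terms $2\log N$ add up to $o(n^{d-1})$, by the bound on the number of heavy cubes. Inserting (4.8), averaging over $z$ and using (4.7), we obtain (4.6). □

**5. Discussion.** For the periodic Ising target, Theorem 3.3 settles the question about boundary conditions raised in [2]. No b.c. for the sampler lowers the surface order exponent, and neither does an $n$-dependent tuning of its field or of any couplings of bounded range. The bound holds for the relative entropy as well as for the variance. It therefore also limits what can be achieved by fitting a member of $\mathscr C_n(R)$ to $\pi$ by maximum likelihood or cross-entropy.

The two theorems also describe when local statistics can detect an interface. For $R^{d-1}\le c_0\log n$, (3.3) and (3.4) give a distribution with exactly the local marginals of $\pi$ and with entropy $o(n^{d-1})$ relative to $\mu$. For $R^{d-1}\gg\log n$, every $\nu$ with these marginals satisfies

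$$D(\nu\|\mu)\ge E_\pi\log(Q_n/\mu)=D(\pi\|\mu)-D(\pi\|Q_n)\ge I_n-o(n^{d-1}).$$

Moreover, $\pi\{M=m\}\ge c/N$, so the Cauchy–Schwarz inequality gives $Q_n\{M=m\}\ge e^{-o(n^{d-1})}$ for every fixed $u\in(-m_\beta,m_\beta)$. At surface order, (4.3) is thus a multicanonical ensemble with a local potential.

Several questions remain open. We have located the order of the critical range, but have not determined the optimal exponent when $R^{d-1}/\log n$ tends to a constant larger than $c_0$. Theorem 4.3 does not give a polynomial relative variance. The periodicity of the target is used in Lemma 3.2, and with a fixed b.c. for $P_n$ the optimal exponent may be different. Lastly, our analysis is static in the sense of [2]. The potential in (4.3) is given by finite sums over a cube of polylogarithmic volume, but we give no bound on the cost of sampling from $Q_n$ or of computing the normalizing constants in the likelihood ratio.
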